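# A Counting Proof of the Observability Criterion for Conjunctive Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large network only some of the state-variables can be measured, and one would like to know whether these measurements determine the whole state. Weiss and Margaliot answered this question for conjunctive Boolean networks (CBNs) with no constant update function, in terms of two properties of the dependency graph. Their proof rests on a path-decomposition algorithm and a case analysis of its correctness. We replace both by a single count of arcs. The observer, the path decomposition and the $O(n^2)$-time solution of the minimal observability problem for $n$ state-variables then follow in a few lines each. We also show that the criterion is no longer necessary if an update function may be the constant one, and use the same count to obtain an exact criterion for that case.

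## I. Introduction

A dynamical system is *observable* if its initial state can be recovered from a finite record of its outputs. Sensors are costly, so one wants both a test for observability and a way to achieve it with as few sensors as possible.

Boolean networks (BNs) have long served as models of gene regulation [5]. For general BNs even the test is NP-hard [4]. This motivates the study of special classes, such as *conjunctive Boolean networks* (CBNs), in which each state-variable (SV) is updated by an AND gate [6].

Write $[a,b]:=\{a,a+1,\dots,b\}$. A CBN with $n\ge1$ SVs, the first $m\ge 0$ of which are measured, has the form

$$
\begin{aligned}
X_j(k+1)&=\prod_{i\in \mathcal N_{in}(j)}X_i(k), && j\in[1,n],\\
Y_j(k)&=X_j(k), && j\in[1,m],
\end{aligned}
\tag{1}
$$

where $X_j(k)\in\{0,1\}$ and $\mathcal N_{in}(j)\subseteq[1,n]$. It is *observable on* $[0,N]$ if $Y(0),\dots,Y(N)$ determine $X(0)$, and *observable* if this holds for some $N$.

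**Problem 1.** Find a set $\mathcal I\subseteq[1,n]$ of least cardinality such that (1) becomes observable when the SVs indexed by $\mathcal I$ are also measured.

Weiss and Margaliot [1] showed that observability of a CBN is equivalent to two graph conditions, called Properties $O_1$ and $O_2$, and deduced an $O(n^2)$-time solution of Problem 1. Most of their proof is devoted to sufficiency. An algorithm grows disjoint paths backwards from the outputs, and a case analysis, which follows a node into a cycle and out again, shows that no node is missed. The only other proof of sufficiency that we know of is in their later paper on Boolean control networks [2], and it uses the same algorithm and case analysis.

**Remark 1.** The necessity part of the theorem requires that no product in (1) be empty, that is, that no update function be the constant one. This assumption is explicit in the companion paper [3]. It is tacit in [1], whose proof uses that the zero state produces zero outputs forever. Without it necessity is false (see Example 2).

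This paper provides:

1. a short proof of the theorem of [1], in which sufficiency comes from counting one set of arcs in two ways;
2. short derivations of the observer, the path decomposition and the solution of Problem 1 given in [1]; and
3. an exact criterion and an $O(n^2)$-time solution of Problem 1 when empty products are allowed.

Three ingredients are taken from [1]: the relation $\mapsto$ defined below, the reading of a path as a shift register, and the pair of states used to prove necessity. Placing one sensor in each terminal component of a graph is a known principle for continuous-time networks [7]. The simplification is the count in the proof of Thm. 1.

Section II fixes notation and Section III contains the proof and its consequences. Section IV treats empty products and other update functions, and Section V closes with a discussion.

## II. Preliminaries

The *dependency graph* $G$ of (1) has nodes $1,\dots,n$ and an arc $i\to j$ whenever $i\in\mathcal N_{in}(j)$. A *source* is a node $j$ with $\mathcal N_{in}(j)=\emptyset$. Paths and cycles are directed and simple. A path may have length zero, and a self-loop counts as a cycle. The measured nodes are called *observed* and the others *hidden*. A set of nodes, or a cycle, is hidden if all its nodes are.

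We write $i\mapsto j$, and speak of a *copy arc*, if $\mathcal N_{in}(j)=\{i\}$. The case $i=j$ is allowed. Let $H$ be the graph on $[1,n]$ formed by the copy arcs. By definition, *at most one copy arc enters any node*. A copy arc delays a value by one time step, so if $H$ has a path of length $d$ from $i$ to $j$ then

$$
X_i(k)=X_j(k+d)\quad\text{for all }k\ge0. \tag{2}
$$

An *exit* of a set of nodes $C$ is a copy arc $i\mapsto j$ with $i\in C$ and $j\notin C$.

Finally, $F$ denotes the map $X(k)\to X(k+1)$ in (1), and $e^i$ is the state whose only nonzero entry is the $i$th.

## III. Main Results

In this terminology, the two properties of [1] read as follows.

**Definition 1.** A CBN has *Property $O_1$* if $\{i\}$ has an exit for every hidden node $i$. It has *Property $O_2$* if every hidden cycle of $G$ has an exit.

**Fact 1.** *An observable CBN without sources has Properties $O_1$ and $O_2$.*

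*Proof of Fact 1.* Suppose that $C$ is a hidden singleton or a hidden cycle with no exit. As there are no sources, $F(0)=0$, and entry $j$ of $F(e^i)$ is one iff $i\mapsto j$. For $i\in C$ every such $j$ lies in $C$. There is at most one such $j$, because on a cycle the predecessor of $j$ belongs to $\mathcal N_{in}(j)=\{i\}$, so that $j$ is the successor of $i$.

Hence $F$ maps $\{0\}\cup\{e^i:i\in C\}$ into itself. All outputs vanish on this set of at least two states, so the CBN is not observable. ∎

### A. Necessary and Sufficient Condition for Observability

**Theorem 1** (Weiss and Margaliot [1, Thm. 1]). *For a CBN without sources, observability is equivalent to having both Property $O_1$ and Property $O_2$.*

*Proof of Thm. 1.* Necessity is Fact 1. Assume $O_1$ and $O_2$, and let $D$ be the set of nodes from which no path of $H$ leads to an observed node. Then $D$ is hidden and has no exit. Suppose that $D\neq\emptyset$, and count the copy arcs that start in $D$.

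- They end at distinct nodes of $D$, so there are at most $|D|$ of them.
- By $O_1$, every node of $D$ starts at least one. Following such arcs leads to a cycle of $H$ inside $D$. By $O_2$, some node of this cycle starts two, namely its arc along the cycle and an exit of the cycle. So there are at least $|D|+1$.

This contradiction shows that $D=\emptyset$. Thus every node $i$ has a path in $H$, of some length $d$, to an observed node $j$, and (2) gives $X_i(0)=Y_j(d)$. ∎

The last formula is an observer. A shortest path to the set of observed nodes has only hidden nodes before its end, so we may take $d\le n-m$. Sources played no part in this direction. Hence *every* CBN with Properties $O_1$ and $O_2$ is observable on $[0,n-m]$.

The decomposition on which the proof in [1] is built is now a by-product. An *observed path* is a path of $H$ whose last node, and no other, is observed.

**Corollary 1.** *For a CBN without sources the following are equivalent:*

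- *(a) the CBN is observable;*
- *(b) every node has a path in $H$ to an observed node;*
- *(c) the nodes can be partitioned into observed paths.*

*Proof of Corollary 1.* We have shown that (a) implies $O_1$ and $O_2$, that these imply (b), and that (b) implies (a). Clearly (c) implies (b).

Given (b), keep for each hidden node the first arc of a shortest path in $H$ to the set of observed nodes. Then one kept arc leaves each hidden node, none leaves an observed node, and at most one enters any node. The distance to the observed nodes drops along each kept arc, so these arcs form no cycle. They therefore form the paths required in (c). ∎

### B. Minimal Observability Problem

A *terminal component* is a strongly connected component of $H$ that has no exit.

> **Algorithm 1.**
>
> *Input:* a CBN (1) without sources.
>
> 1. Construct $H$ and find its terminal components.
> 2. Return a set $\mathcal I$ consisting of one node from each hidden terminal component.

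**Theorem 2** (cf. [1, Thm. 2]). *For a CBN without sources, the possible outputs of Algorithm 1 are exactly the solutions of Problem 1.*

*Proof of Thm. 2.* In $H$ every node can reach a terminal component, and a node of a terminal component reaches exactly the nodes of that component. By Corollary 1, the CBN is therefore observable iff every terminal component contains an observed node. These components are disjoint and do not depend on the choice of outputs, so the smallest sets that work are those with one node in each hidden one. ∎

**Example 1.** Let $m=1$ and

$$
\begin{aligned}
X_1(k+1)&=X_2(k)X_4(k), & X_2(k+1)&=X_3(k),\\
X_3(k+1)&=X_2(k), & X_4(k+1)&=X_3(k).
\end{aligned}
$$

The copy arcs are $2\mapsto3$, $3\mapsto2$ and $3\mapsto4$, so the terminal components are $\{1\}$ and $\{4\}$. The unique solution is $\mathcal I=\{4\}$. At times $0,1,2$ the new sensor reads $X_4(0),X_3(0),X_2(0)$.

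*Complexity Analysis of Algorithm 1.* Reading (1) and constructing $H$ takes $O(n^2)$ time. The strongly connected components of a digraph can be found in time linear in its number of nodes and arcs [8]. Since $H$ has at most $n$ arcs, the remaining work is $O(n)$.

**Remark 2.** Algorithm 2 of [1] makes the same selections, so Thm. 2 also proves its correctness. It takes the hidden nodes at which $O_1$ fails, and these are the hidden terminal components of size one. It also takes one node from each hidden cycle of $G$ that has no exit and whose nodes all satisfy $O_1$. As in the proof of Fact 1, each node of such a cycle has a copy arc to its successor, so the cycle is a terminal component. Conversely, a hidden terminal component with more than one node is such a cycle, because in-degrees in $H$ are at most one.

## IV. Extensions

### A. CBNs With Sources

The assumption in Remark 1 cannot be dropped.

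**Example 2.** Let $m=2$ and

$$
\begin{aligned}
X_1(k+1)&=X_2(k)X_3(k), & X_2(k+1)&=1,\\
X_3(k+1)&=X_4(k), & X_4(k+1)&=X_3(k).
\end{aligned}
$$

The hidden cycle $\{3,4\}$ has no exit, so $O_2$ fails. Yet $Y_1(2)=X_4(0)$ and $Y_1(3)=X_3(0)$, so the CBN is observable.

Here the arc $3\to1$ acts as a copy arc once $X_2$ has settled at one. To account for this, let $Z$ be the set of nodes that cannot be reached in $G$ from any cycle.

The set $Z$ contains no cycle, and it contains the in-neighbors of each of its nodes. By induction along a topological order, all SVs in $Z$ equal one from time $n$ on. The graph $G-Z$ has the same cycles as $G$, and it has no sources. A *late exit* of a cycle $C$ is an exit of $C$ with respect to $G-Z$, that is, an arc $i\to j$ with $i\in C$, $j\notin C$ and $\mathcal N_{in}(j)\setminus Z=\{i\}$.

**Theorem 3.** *A CBN, with or without sources, is observable iff*

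- *(i) every hidden node starts a copy arc, possibly a self-loop; and*
- *(ii) every hidden cycle of $H$ has a late exit.*

*Proof of Thm. 3.* Suppose that the CBN is observable. If a hidden node $i$ started no copy arc, then $F(e^i)=F(0)$, and the states $e^i$ and $0$ would give the same outputs. This proves (i).

If the SVs in $Z$ all start at one, they stay at one, and the other SVs evolve as the CBN with graph $G-Z$. That CBN is therefore observable, and Fact 1 applied to it gives (ii). (If $G-Z$ is empty, (ii) is vacuous.)

Conversely, assume (i) and (ii), and define $D$ as in the proof of Thm. 1. By (2), each value $X_j(k)$ with $j\notin D$ can be read from an output. The copy arcs that start in $D$ end at distinct nodes of $D$, and by (i) every node of $D$ starts at least one. These arcs therefore form a permutation of $D$, so $D$ is a disjoint union of hidden cycles of $H$.

Let $C$ be one of these cycles, and let $i\to j$ be a late exit of $C$. Then $j\notin D$, since the only in-neighbor of a node of $D$ lies on that node's own cycle. So $X_i(k)=X_j(k+1)$ can be read from an output for every $k\ge n$. The dynamics rotates the values on $C$. Hence $X_i(n),\dots,X_i(n+|C|-1)$ are the initial values on $C$, in a known order. Thus finitely many outputs determine $X(0)$. ∎

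**Corollary 2.** *Problem 1 can be solved in $O(n^2)$ time for every CBN, with or without sources.*

*Proof of Corollary 2.* Consider the singletons that start no copy arc and the cycles of $H$ that have no late exit. These sets do not depend on the outputs. They are pairwise disjoint, since in-degrees in $H$ are at most one. By Thm. 3, the CBN is observable iff each of them contains an observed node. So taking one node from each hidden one is optimal.

The set $Z$ is found by repeatedly deleting sources, the cycles of $H$ from its strongly connected components, and the late exits by one scan of the sets $\mathcal N_{in}(j)$. Each step takes $O(n^2)$ time. ∎

### B. Other Update Functions and Inputs

Consider a BN with arbitrary update functions, possibly with control inputs, whose outputs are its first $m$ SVs. Let $G$ record the dependencies among the SVs, and write $i\mapsto j$ if the update function of $X_j$ depends on $X_i$ and on no other SV or input.

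Such a function is the identity or negation, so (2) holds up to a known negation. It is still true that at most one copy arc enters any node, so the count in the proof of Thm. 1 is unchanged. Therefore $O_1$ and $O_2$ imply that the outputs on $[0,n-m]$ determine $X(0)$, for every input sequence. This reproves the sufficient condition in [2, Thm. 1].

## V. Discussion

The criterion of Weiss and Margaliot comes down to a comparison of degrees. On a nonempty hidden set with no exit, Properties $O_1$ and $O_2$ would force the average out-degree of $H$ above one, whereas no in-degree exceeds one. No disjoint paths have to be constructed, since each SV can be read along a path of its own whether or not these paths overlap.

There is also a link with positive linear systems. The output $Y_j(k)$ is the product of the initial values indexed by the support of column $j$ of $A^k$, where $A$ is the adjacency matrix of $G$. Columns of this kind with a single nonzero entry govern reachability of positive systems, and have been described graph-theoretically in [9], [10]. We did not use those results, but Thm. 3 should be regarded as a relative of them. It would be of interest to see whether the count shortens their proofs as well.

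## References

[1] E. Weiss and M. Margaliot, "A polynomial-time algorithm for solving the minimal observability problem in conjunctive Boolean networks," *IEEE Trans. Automat. Control*, vol. 64, 2019. Numbering follows arXiv:1706.04072.

[2] E. Weiss and M. Margaliot, "Output selection and observer design for Boolean control networks: A sub-optimal polynomial-complexity algorithm," arXiv:1807.07864, 2018.

[3] E. Weiss, M. Margaliot, and G. Even, "Minimal controllability of conjunctive Boolean networks is NP-complete," *Automatica*, vol. 92, pp. 56–62, 2018. arXiv:1704.07291.

[4] D. Laschov, M. Margaliot, and G. Even, "Observability of Boolean networks: A graph-theoretic approach," *Automatica*, vol. 49, pp. 2351–2362, 2013.

[5] S. A. Kauffman, "Metabolic stability and epigenesis in randomly constructed genetic nets," *J. Theoretical Biology*, vol. 22, pp. 437–467, 1969.

[6] A. S. Jarrah, R. Laubenbacher, and A. Veliz-Cuba, "The dynamics of conjunctive and disjunctive Boolean network models," *Bull. Math. Biology*, vol. 72, pp. 1425–1447, 2010.

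[7] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Observability of complex systems," *Proc. Natl. Acad. Sci.*, vol. 110, pp. 2460–2465, 2013.

[8] R. Tarjan, "Depth-first search and linear graph algorithms," *SIAM J. Computing*, vol. 1, pp. 146–160, 1972.

[9] P. G. Coxson, L. C. Larson, and H. Schneider, "Monomial patterns in the sequence $A^kb$," *Linear Algebra Appl.*, vol. 94, pp. 89–101, 1987.

[10] C. Commault, "A simple graph theoretic characterization of reachability for positive linear systems," *Systems Control Lett.*, vol. 52, pp. 275–282, 2004.
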